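\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{\sc Learning to Sample from Sub-Gaussian Noisy Independent Factor Models in Quasi-Polynomial Time at Bounded Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $d$-dimensional data that are a linear mixture of independent sub-Gaussian factors plus Gaussian noise, with signal-to-noise ratio at most $K$ in every direction. The number of factors, their laws, the mixing matrix and the noise covariance are unknown and otherwise arbitrary, so the model may be overcomplete and unidentifiable. We give an algorithm that uses $\exp\{(K\log(2d/\eps))^{C}\}$ observations and operations, for an absolute constant $C$, and returns a sampler within total variation distance $\eps$ of the law of the data. The cost does not depend on the number of factors. The algorithm locates the complex zeros of the Laplace transform near the origin, fits factors that account for them, and generates the remainder by polynomial regression. Two lower bounds complement it. Statistical query algorithms have cost at least $d^{cK\log d}$ for $K\le d^c$, even with an orthogonal mixing matrix and constant accuracy. If learning parity with noise is hard for quasi-polynomial time, then for $K$ of order $\log d$ neither density evaluation nor near-Bayes classification is possible in such time, even with known parameters.
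\end{abstract}

\section{Introduction}

Independent factor analysis (IFA), proposed by Attias (1999), describes a random vector as a linear image of independent scalar variables, observed in Gaussian noise. Since its only nonparametric ingredients are univariate, one may hope to use it to learn distributions in dimensions where general methods fail.

Amato, Antoniadis, Samarov and Tsybakov (2010) pursued this idea, following the noiseless analysis of Samarov and Tsybakov (2004). For fixed dimension $d$ they obtained a squared $L_2$ risk of order $(\log n)^{1/2}/n$ on a ball, without knowing the number of factors or their laws. They required a mixing matrix with orthonormal columns and distinct factor variances, so that principal components reveal the matrix. Orthogonality is also assumed by Kubal, Campbell and Robeva (2024), who treat log-concave components. Here we ask whether the distribution can be learned at a subexponential computational cost when $d$ is large and the mixing matrix has no such structure.

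Algorithms for independent component analysis do not answer this question, because they aim at the matrix and need conditions under which it can be recovered. For square matrices these are typically good conditioning and fourth cumulants bounded away from zero (Arora et al.\ 2012; Auddy and Yuan 2023). With more factors than coordinates one assumes in addition that tensor powers of the columns are robustly independent (Goyal, Vempala and Xiao 2014), or that the columns are incoherent (Anandkumar, Ge and Janzamin 2014). Barak, Kelner and Steurer (2015) recover general dictionaries approximately in quasi-polynomial time, under a sparsity-type condition on the factors. Some conditions are unavoidable for that goal: recovery of the matrix may require exponentially many observations (Anderson et al.\ 2014).

The closest results that avoid parameter recovery concern Gaussian location mixtures. Diakonikolas and Kane (2020) learn these in time quasi-polynomial in the number of components, and Diakonikolas and Kane (2025) do so in polynomial time when the means lie in a small ball. Gatmiry, Kelner and Lee (2024) allow continuous mixing measures, with a cost quasi-polynomial in a covering number of the support. An IFA model with $d$ binary factors already has $2^d$ components, and these bounds are then at least exponential.

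In Section~\ref{sec:model} we show that every noisy IFA model with sub-Gaussian factors and bounded, or polylogarithmic, signal-to-noise ratio can be learned in total variation in quasi-polynomial time. No separation, incoherence, rank or non-Gaussianity condition is imposed, and the number of factors is unrestricted. We know of no earlier subexponential algorithm for this class. We also show that a quasi-polynomial cost is necessary for statistical query algorithms. The output of our algorithm is a sampler, or generator in the terminology of Kearns et al.\ (1994). Section~\ref{sec:class} shows, under a standard cryptographic assumption, that one cannot ask for a computable density or a computable plug-in classifier instead, once the signal-to-noise ratio is logarithmic. Section~\ref{sec:alg} states the algorithm. Proofs are in the Appendix.

The method rests on the following observation. The factors may be impossible to identify, but the zero set of the Laplace transform is a union of complex hyperplanes, each with an integer multiplicity. We prove that the hyperplanes close to the origin can always be found, and that the remaining ones need not be found at all.

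Several ingredients have a history. The study of convolution factors through entire functions is classical (Linnik and Ostrovskii 1977), and zero-free regions underlie the quasi-polynomial algorithms of Barvinok (2016). Large and small summands are also treated separately in the learning of univariate sums (see De, Long and Servedio 2018). Our search for the hyperplanes combines Prony's method with rare Gaussian contractions, a device used in tensor decomposition (Ma, Shi and Steurer 2016). The fit of a scalar factor by moment matrices and quadrature follows Lindsay (1989) and Wu and Yang (2020). Polynomial regression is used to build a sampler, through a diffusion, by Gatmiry et al.\ (2024).

\section{Learning the distribution of a noisy IFA model}\label{sec:model}

Let $K\ge1$. We denote by $\cF(d,K)$ the set of laws of the vectors
\begin{equation}\label{model}
X=b+AS+G,
\end{equation}
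where $b\in\RR^d$, $A$ is a $d\times m$ matrix with any finite $m$, the factors $S_1,\dots,S_m$ and the noise $G\sim N(0,\Gamma)$ are independent, $\Gamma$ is nonsingular, and
\begin{equation}\label{ass}
\EE e^{tS_j}\le e^{t^2/2}\quad(t\in\RR),\qquad AA^T\preceq K^2\,\Gamma .
\end{equation}
The second condition is what we mean by signal-to-noise ratio at most $K$. Only $d$ and $K$ are known. The factors may be discrete, Gaussian, or arbitrarily close to Gaussian.

Fix an accuracy $\eps\in(0,1/2)$. Let $\ell$ be the smallest even integer above $C_0K^4\log(2d/\eps)$, where $C_0$ is a large absolute constant, and put
\begin{equation}\label{par}
k=\ell^5,\qquad N=\ell^7,\qquad \delta=\ell^{-30},\qquad \beta=\delta^3,\qquad q=\delta^{-6}.
\end{equation}
We have not tried to optimize these powers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a tensor, and $\kappa_r(X)$ for the cumulant tensor of order $r$. A variable $\xi$ is \emph{$v$-sub-Gaussian} if $\EE e^{t\xi}\le e^{vt^2/2}$ for all real $t$.

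An affine change of variables, estimated from the data, will reduce (\ref{model}) to
\begin{equation}\label{form}
X=G+\sum_j\theta_j\xi_j,\qquad G\sim N(0,\Gamma),
\end{equation}
with independent summands, unit vectors $\theta_j$ and $v_j$-sub-Gaussian $\xi_j$, where
\begin{equation}\label{std}
\Gamma\succeq 2I,\qquad \Gamma+\sum_jv_j\theta_j\theta_j^T\preceq\frac{\ell}{10}\,I .
\end{equation}
Let $\Lambda(\xi)$ be the multiset of reciprocals of the complex zeros of $z\mapsto\EE e^{z\xi}$. The next lemma collects classical facts.

\begin{lemma}\label{lem:zeros}
If $\xi$ is $v$-sub-Gaussian, then for $t>0$ and integers $r\ge3$, with $\lambda$ ranging over $\Lambda(\xi)$,
\[
\#\{|\lambda|\ge t\}\le \frac{3v}{t^2},\qquad
\sum_{|\lambda|\le t}|\lambda|^r\le9vt^{r-2},\qquad
\kappa_r(\xi)=-(r-1)!\sum_\lambda\lambda^r .
\]
\end{lemma}

We call the vectors $w=\lambda\theta_j\in\CC^d$, $\lambda\in\Lambda(\xi_j)$, the \emph{roots} of (\ref{form}), and denote their multiset by $W$. The Laplace transform of $X$ vanishes on the hyperplanes $u^Tw=1$, and
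\begin{equation}\label{power}
P_r:=-\frac{\kappa_r(X)}{(r-1)!}=\sum_{w\in W}w^{\otimes r},\qquad r\ge3 .
\end{equation}
In the usual expansion of $\kappa_r(X)$ over the factors, the coefficients may be tiny and of either sign. In (\ref{power}) every coefficient equals one. This is what will replace a non-Gaussianity assumption.

We begin with the case where there are no large roots. A vector of the form (\ref{form}) is called \emph{light} if
\begin{equation}\label{light}
\Gamma\succeq I,\qquad \Gamma+\sum_jv_j\theta_j\theta_j^T\preceq\ell I,\qquad |w|\le\delta\ \text{ for all roots } w .
\end{equation}
Since $1/\delta$ is only polylogarithmic in $d$, we cannot rely on a Gaussian approximation for such a vector. We show instead that its conditional moments are close to polynomials of degree $k$.

\begin{prop}\label{prop:light}
Let $R$ be light. Given its moments of order at most $2k$, each with error at most $\exp(-\ell^8)$, one can construct a sampler whose law is within total variation distance $e^{-\ell}$ of that of $R$. The construction and each draw cost $\exp(\ell^{O(1)})$ operations.
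\end{prop}

In general there are large roots. They can be found with their multiplicities, however close they are to each other.

\begin{prop}\label{prop:roots}
Assume (\ref{form}) and (\ref{std}), and let $\|\hat P_r-P_r\|\le\exp(-q^{53})$ for $3\le r\le q^{52}$. Algorithm~\ref{alg:roots} below uses $\exp(q^{O(1)})$ operations and returns a finite multiset $\hat W\subset\CC^d$. With probability at least $1-e^{-q}$ there is an injection $\hat W\to W$ which moves each point by at most $e^{-q}$, and whose image contains all roots of norm at least $1/q$ and no root of norm less than $1/(4q)$.
\end{prop}

Dividing a Laplace transform by some of its linear factors does not usually leave a Laplace transform. The next result shows that, by borrowing a little variance from the noise, the large roots can nevertheless be removed within the class of probability distributions.

\begin{prop}\label{prop:split}
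From a multiset $\hat W$ with the properties in Proposition~\ref{prop:roots}, one can compute in $\exp(\ell^{O(1)})$ operations a sum $\hat Y=\sum_c\hat\theta_c\hat\xi_c$ of at most $e^{2\ell}$ independent factors, each with $k+1$ atoms, with the following property. There is a light vector $R$, independent of $\hat Y$, such that
\[
\TV(X,\hat Y+R)\le e^{-\ell},\qquad
\|\kappa_r(X)-\kappa_r(\hat Y)-\kappa_r(R)\|\le e^{-q/5}\quad(2\le r\le2k).
\]
\end{prop}

We never observe $R$, but its cumulants are available by subtraction, and Proposition~\ref{prop:light} needs nothing more. This leads to the main result.

\begin{theo}\label{th:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $d\ge1$, $K\ge1$, $\eps\in(0,1/2)$ and
\[
n=\big\lceil\exp\{(K\log(2d/\eps))^{C}\}\big\rceil .
\]
Given $n$ independent observations from any law in $\cF(d,K)$, the algorithm performs at most $n$ operations and returns a sampler that uses at most $n$ operations per draw. With probability at least $1-\eps$, the law of a draw is within total variation distance $\eps$ of the law of the observations.
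\end{theo}

The algorithm uses the data only through moments, so after truncation of the monomials it is a statistical query (SQ) algorithm. Such an algorithm chooses functions $f:\RR^d\to[-1,1]$ adaptively and receives $\EE f(X)$ with an adversarial error of size at most $\tau$, the tolerance. For these algorithms the cost in Theorem~\ref{th:main} can be improved only in the value of $C$, at constant accuracy and for $K\le d^c$.

\begin{theo}\label{th:sq}
There is an absolute constant $c>0$ such that the following holds for all large $d$ and $1\le K\le d^{c}$. Consider the laws in $\cF(d,K)$ with $b=0$, $A$ a $d\times d$ orthogonal matrix and $\Gamma=K^{-2}I$. An SQ algorithm that learns each of them within total variation distance $1/3$, with probability at least $2/3$, needs either more than $\exp(d^c)$ queries or tolerance $\tau<d^{-cK\log d}$.
\end{theo}

{\bf Remarks.}

1. If the factors have Gaussian components, the condition on $A$ disappears. Consider the original model of Attias (1999), where each factor is a Gaussian mixture. Suppose the component means lie in $[-\mu,\mu]$ and the component variances in $[\sigma_0^2,\sigma_1^2]$. Moving an $N(0,\sigma_0^2)$ summand of each factor into the noise gives (\ref{ass}), after centering and rescaling, with $K^2=(\mu^2+\sigma_1^2)/\sigma_0^2$. Theorem~\ref{th:main} then applies to every mixing matrix and every noise covariance, including zero, as long as $X$ has a nonsingular covariance matrix.

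2. We count operations on real numbers, but make no use of unbounded precision. After standardization all thresholds in the algorithm have slack and all linear systems have condition number $\exp(\ell^{O(1)})$, so $\ell^{O(1)}$ digits suffice.

3. Theorem~\ref{th:main} does not contain the theorem of Amato et al.\ (2010), which needs only four moments and gives a much better dependence on the accuracy for fixed $d$ in its submodel. Our constant $C$ is large, and the law of the sampler need not itself be an IFA law.

\section{Application to nonparametric classification}\label{sec:class}

Consider two equally likely classes with densities $f_1,f_2$. The plug-in rule assigns $x$ to the class with the larger estimate $\hat f_j(x)$. Its excess risk is at most
\begin{equation}\label{plug}
\tfrac12\,\EE\|\hat f_1-f_1\|_{L_1}+\tfrac12\,\EE\|\hat f_2-f_2\|_{L_1};
\end{equation}
see Proposition 2 in the arXiv version of Amato et al.\ (2010). The densities of the samplers in Theorem~\ref{th:main} therefore define a rule with excess risk at most $4\eps$. But those densities are sums over all configurations of the fitted factors. We show that the difficulty of computing them is inherent in the model.

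We use the decisional learning parity with noise (LPN) assumption; see Blum et al.\ (1993). In this section algorithms are ordinary randomized ones, which read real numbers through their binary digits. Quasi-polynomial time means $\exp\{(\log p)^{O(1)}\}$.

\medskip
\noindent{\bf Assumption LPN.} {\it Let $B\in\mathbb F_2^{4p\times p}$ and $t\in\mathbb F_2^p$ be uniform, and let $e$ have independent Bernoulli$(1/10)$ coordinates. No quasi-polynomial time algorithm distinguishes $(B,Bt+e)$ from a uniform pair with advantage $1/10$ for all large $p$.}

\begin{theo}\label{th:lpn}
To each $B\in\mathbb F_2^{4p\times p}$ one can associate explicitly two densities $f_1,f_2\in\cF(d,K)$, with $d=8p^2+4p$ and $K=O(\log d)$, which have the same mixing matrix and the same spherical noise, and whose Bayes risk tends to zero uniformly in $B$. Under Assumption LPN, no quasi-polynomial time algorithm, given $B$ and training samples, can do either of the following for every $B$ and all large $p$:

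(a) classify a new observation with error probability at most $0.4$;

(b) produce functions $\hat f_1,\hat f_2$, computable in quasi-polynomial time, such that $\EE\|\hat f_j-f_j\|_{L_1}\le1/3$.
\end{theo}

By Theorem~\ref{th:main}, samplers for these same laws can be learned in quasi-polynomial time without knowing $B$. For related obstacles concerning score functions, see Song (2024) and the preprint arXiv:2612.27425.

\section{The algorithm}\label{sec:alg}

We write $T[g^{\otimes r}]$ for the contraction of a symmetric tensor $T$ with $r$ copies of $g$. Contractions and the brackets $\langle\cdot,\cdot\rangle$ involve no complex conjugation. Put $r_0=q^{25}$ and $r_1=q^{51}$.

\begin{algorithm}[large roots]\label{alg:roots}
{\rm
\begin{enumerate}
\item Draw $\lceil\exp(q^7)\rceil$ independent vectors $g\sim N(0,q^{-4}I)$. Draw a uniformly shifted partition of $\CC^d=\RR^{2d}$ into cubes of side $e^{-3q}$.
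\item For each $g$, list the vectors of norm at most $q$ that have the form
\[
\sum_{r=r_1}^{r_1+q^7}a_r\hat P_{r+1}[g^{\otimes r}],\qquad
a_r\in\exp(-q^{53})(\ZZ+\ii\ZZ),\quad |a_r|\le\exp(q^{52}).
\]
\item For each $g$, examine all multisets $F$ of at most $q^6$ listed vectors. Accept $F$ if
\begin{equation}\label{test}
\Big\|\hat P_{r_0+s}[g^{\otimes r_0}]-\sum_{x\in F}(g^Tx)^{r_0}x^{\otimes s}\Big\|\le1,\qquad 0\le s\le q^7 .
\end{equation}
Trim each accepted $F$, keeping only the points with $|g^Tx|\ge2$ and $|x|\ge1/(3q)$.
\item For each cube met by a trimmed multiset, select a trimmed multiset that has the most points in that cube, and put those points in $\hat W$.
\end{enumerate}}
\end{algorithm}

\begin{algorithm}[the sampler]\label{alg:main}
{\rm
\begin{enumerate}
\item Standardize the data, estimate the cumulants up to order $q^{52}$, and run Algorithm~\ref{alg:roots}.
\item Define the direction of $\hat w\in\hat W$ by normalizing the longer of its real and imaginary parts. Link two points if their directions agree up to sign within $2e^{-q/2}$. Call a connected component a \emph{group} if it has a point of norm at least $\delta/2$. For each group $c$, let $\hat\theta_c$ be the direction of one of its points, and set
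\[
\hat\kappa_{c,r}=-(r-1)!\;\mathrm{Re}\sum_{\hat w\in c}(\hat\theta_c^T\hat w)^r,\qquad 3\le r\le2k .
\]
\item For $s=\beta,2\beta,\dots$, convert the formal cumulants $0,s,\hat\kappa_{c,3},\dots,\hat\kappa_{c,2k}$ into moments $\mu_0=1,\mu_1,\dots,\mu_{2k}$. Stop at the first value $s_c$ for which $(\mu_{a+a'})_{0\le a,a'\le k}\succeq\exp(-\ell^7)I$. By Gaussian quadrature (Golub and Welsch 1969), with $\mu_{2k+1}=0$, construct a variable $\hat\xi_c$ with $k+1$ atoms and these moments. Put $\hat Y=\sum_c\hat\theta_c\hat\xi_c$, with independent summands.
\item Subtract the cumulants of $\hat Y$ from the estimated cumulants of $X$. Treat the differences as the cumulants of a centered vector $R$, and convert them into moments up to order $2k$.
\item For $i\le d$ and $0\le a<\ell^3$, use these moments to solve the normal equations for the regression of $R_i^a$ on the polynomials of degree at most $k$ in $R_{<i}=(R_1,\dots,R_{i-1})$. Denote the solution by $\hat F_{i,a}$, and put
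\begin{equation}\label{cond}
\hat h_i(y\mid x)=\frac1{2\pi}\int_{-\ell/4}^{\ell/4}e^{-\ii ty}\sum_{a<\ell^3}\frac{(\ii t)^a}{a!}\hat F_{i,a}(x)\,dt .
\end{equation}
\item To draw a point, generate $\hat R_1,\dots,\hat R_d$ in turn. For $\hat R_i$, form a histogram on $[-\ell^2,\ell^2]$ with mesh $e^{-5\ell}$ from the values of the positive part of $\hat h_i(\cdot\mid\hat R_{<i})$, and sample from its normalization. If its mass is below $1/2$, use the uniform law on this interval. Add an independent draw of $\hat Y$ to $\hat R$ and undo the standardization.
\end{enumerate}}
\end{algorithm}

If a step is undefined or exceeds the time bound, the algorithm returns an arbitrary sampler.

\section{Conclusions}

With sub-Gaussian factors and polylogarithmic signal-to-noise ratio, the law of a noisy IFA model can be learned for sampling in quasi-polynomial time, whatever the geometry of the mixing matrix and the number of factors. Statistical query algorithms cannot do this in polynomial time, and under Assumption LPN the result does not extend to density evaluation or classification. We leave open the best power of the logarithm in Theorem~\ref{th:main}, the case of heavier tails, and the existence of an equally fast algorithm whose output is an IFA model.

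\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX: PROOFS}

Throughout, $\ell$ exceeds a large absolute constant and $d\le e^\ell$. For a polynomial or power series $B(u)=\sum_s\langle B_s,u^{\otimes s}\rangle$ with symmetric coefficients, put
\[
[B]_\rho=\sum_s\rho^s\|B_s\| .
\]
This norm is submultiplicative, and $[\partial_iB]_{\rho-1}\le[B]_\rho$ because $s(\rho-1)^{s-1}\le\rho^s$. We denote the Hermite polynomials by $H_r(x)=\EE(x+\ii Z)^r$, where $Z\sim N(0,1)$. A $v$-sub-Gaussian variable satisfies $\EE\xi^{2r}\le2(2v)^rr!$, and hence
\begin{equation}\label{taylor}
t^{2r}\,\EE\xi^{2r}/(2r)!\le2(2vt^2/r)^r .
\end{equation}

\noindent{\bf Proof of Lemma \ref{lem:zeros}.}
The function $M(z)=\EE e^{z\xi}$ is entire, with $M(0)=1$ and $|M(z)|\le e^{v(\mathrm{Re}\,z)^2/2}$. In Jensen's formula on the circle of radius $\sqrt e/t$, each zero of modulus at most $1/t$ contributes at least $1/2$, and the total is at most $ev/(2t^2)$. This proves the first bound. The second follows from $\int_0^trs^{r-1}\,3vs^{-2}ds\le9vt^{r-2}$. By Hadamard's theorem, $M(z)$ is the exponential of a quadratic polynomial times $\prod_\lambda(1-\lambda z)e^{\lambda z+\lambda^2z^2/2}$. Taking logarithms near zero gives the identity. \hfill$\Box$

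\medskip
The next lemma controls the conditioning in steps 3 and 5 of Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:gram}
Let $Y$ have dimension at most $d$, satisfy $\EE|Y|^2\le d\ell$, and have an independent $N(0,\beta I)$ summand. Then the Gram matrix of the monomials in $Y$ of degree at most $k$ has smallest eigenvalue at least $\exp(-5\ell^6)$.
\end{lemma}

\noindent{\bf Proof.}
With probability at least $1/2$, the other summand takes a value $y_0$ with $|y_0|^2\le2d\ell$. Given such a value, the normalized products of Hermite polynomials in $(y-y_0)/\sqrt\beta$ are orthonormal. At most $e^{2k\ell}$ of them have degree at most $k$. The absolute values of the monomial coefficients of each sum to at most $\{(1+|y_0|)/\sqrt\beta+\sqrt k\}^k\le e^{k\ell}$. So the Euclidean norm of the coefficients of a polynomial of degree at most $k$ is at most $e^{2k\ell}$ times its conditional $L_2$ norm. The eigenvalue is therefore at least $e^{-4k\ell}/2$. \hfill$\Box$

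\medskip
\noindent{\bf Proof of Proposition \ref{prop:light}.}
Let $F_{i,a}$ be the exact $L_2$ projection of $R_i^a$ on the polynomials of degree at most $k$ in $R_{<i}$. The main point is the bound
\begin{equation}\label{regr}
\EE\big|\EE(R_i^a\mid R_{<i})-F_{i,a}(R_{<i})\big|\le e^{-k/2},\qquad a<\ell^3 .
\end{equation}
It is trivial for $i=1$. For $i>1$, let $U=\mathrm{Cov}(R_{<i})^{-1/2}R_{<i}$, $V=R_i$ and $Y=(U,V)$. Then $Y$ is the image of $R$ under a linear map with singular values in $[\ell^{-1/2},1]$. Thus $Y$ has the form (\ref{form}) and satisfies (\ref{light}), except that now $\Gamma\succeq\ell^{-1}I$. In Steps 1--4 the symbols $\Gamma,\theta_j,\xi_j,v_j$ refer to $Y$. Let $p$ be its density and $\Psi(u)=\log\EE e^{u^TY}$.

\smallskip
{\it Step 1: cumulants as operators.}
For a symmetric tensor $T$ of order $s\ge1$,
\[
\sum_jv_j\langle T,\theta_j^{\otimes s}\rangle^2\le\sum_jv_j\|T[\theta_j]\|^2\le\ell\|T\|^2 .
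\]
By Lemma~\ref{lem:zeros}, $|\kappa_r(\xi_j)|\le3\,r!\,v_j\delta^{r-2}$ for $r\ge3$. Regard $\kappa_r(Y)$ as an operator from symmetric tensors of order $t$ to those of order $s$, where $s,t\ge1$ and $s+t=r$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{flat}
\|\kappa_r(Y)\|_{\rm op}\le3\ell\,r!\,\delta^{r-2},
\end{equation}
which is also true for $r=2$. Put $\rho=\ell^6$. It follows from (\ref{flat}) that $[\partial_l\Psi]_{2\rho}\le\ell^8$ for each coordinate $l$.

For a polynomial $f$, define the power series
\[
\cT f(u)=\EE\{f(Y)e^{u^TY}\}\big/\,\EE e^{u^TY}.
\]
We have $\cT1=1$ and $\cT(y_lf)=\partial_l\cT f+(\partial_l\Psi)\cT f$. By induction, a monomial $f$ of degree $a\le k$ satisfies
\begin{equation}\label{growth}
[\cT f]_{2\rho-a}\le\ell^{9a}.
\end{equation}

{\it Step 2: approximate integration by parts.}
Write $D=-\nabla$, so that applying $B(D)$ to a measure multiplies its Laplace transform by $B$. Write $B^{[N]}$ for the truncation of $B$ at degree $N$. For signed measures put $\|\nu\|_*=\int e^{|y|_\infty/2}d|\nu|$. This norm is submultiplicative under convolution. A vector with $\ell$-sub-Gaussian coordinates has $\EE e^{|Y|_\infty}\le2de^{\ell/2}\le e^{2\ell}$, so its law has norm at most $e^\ell$.

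Let $\sigma^2=1/(2\ell)$, and let $\phi$ be the density of $N(0,\sigma^2I)$. Orthogonality of Hermite polynomials gives
\begin{equation}\label{herm}
\int\frac{(B(D)\phi)^2}{\phi}=\sum_ss!\,\sigma^{-2s}\|B_s\|^2 .
\end{equation}
Since $\sqrt{2N}/\sigma\le\ell^5$, the Cauchy--Schwarz inequality yields, for $\deg B\le2N$,
\begin{equation}\label{deriv}
\|B(D)\phi\|_*\le e^\ell[B]_{\ell^5},\qquad \|B(D)p\|_*\le e^{2\ell}[B]_{\ell^5}.
\end{equation}

Let $M_j(z)=\EE e^{z\xi_j}$, let $g_j$ be the Taylor polynomial of degree $N$ of $M_j'/M_j$, and put $e_j=M_j'-g_jM_j$. Comparing Laplace transforms, we find
\begin{equation}\label{stein}
y_lp-(\partial_l\Psi)^{[N]}(D)p=\sum_j\theta_{jl}\;\nu_j*\phi*\pi_j .
\end{equation}
Here $\nu_j$ is the signed measure on the line $\RR\theta_j$ with Laplace transform $e_j(z)e^{\sigma^2z^2/2}$, and $\pi_j$ is the law of the other factors plus $N(0,\Gamma-\sigma^2I-\sigma^2\theta_j\theta_j^T)$. We claim that
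\[
|e_j(z)|\le e^{2\ell}v_j(2\delta|z|)^{N+1}\qquad\text{when }\mathrm{Re}\,z=\pm1 .
\]
On these lines $|M_j|\le e^{\ell/2}$. The coefficient of $z^s$ in $M_j'/M_j$ is at most $9v_j\delta^{s-1}$ in modulus, and $M_j$ has no zero in $|z|<1/\delta$. For $2\delta|z|\le1$, the claim follows by summing the tail of the series. For $2\delta|z|>1$, it follows from $|g_j(z)|\le9v_j\delta^{-1}(2\delta|z|)^{N+1}$ and
\[
|M_j'(z)|=|\EE\xi_j(e^{z\xi_j}-1)|\le|z|\,\EE\xi_j^2e^{|\xi_j|}\le6e^\ell v_j|z| .
\]
Invert the Laplace transform along the two lines, using
\[
\int|1+\ii t|^{N+1}e^{-\sigma^2t^2/2}dt\le\sqrt{4\pi\ell}\,(2\ell^4)^{N+1}.
\]
The density of $\nu_j$ at $y\theta_j$ is then at most $v_j\ell^{-3N}e^{-|y|}$ in modulus, so $\|\nu_j\|_*\le v_j\ell^{-2N}$. As $\sum_jv_j\le d\ell$, we obtain from (\ref{deriv}) and (\ref{stein}) that, for $\deg B\le N$,
\begin{equation}\label{stein2}
\big\|B(D)\{y_lp-(\partial_l\Psi)^{[N]}(D)p\}\big\|_*\le\ell^{-N}[B]_{\ell^5}.
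\end{equation}

{\it Step 3: multiplication by a polynomial.}
Let $f$ be a monomial of degree less than $k$, and put $B=(\cT f)^{[N]}$ and $B'=(\cT(y_lf))^{[N]}$. We have $y_lB(D)p=(\partial_lB)(D)p+B(D)(y_lp)$. The polynomial
\[
\partial_lB+(\partial_l\Psi)^{[N]}B-B'
\]
has terms only in degrees $N$ to $2N$. By (\ref{growth}) its norm $[\cdot]_\rho$ is at most $2\ell^{9k}$, so its norm $[\cdot]_{\ell^5}$ is at most $2\ell^{9k-N}$. Hence (\ref{deriv}) and (\ref{stein2}) give
\[
\|y_lB(D)p-B'(D)p\|_*\le3e^{2\ell}\ell^{9k-N}.
\]
Now build a monomial $f$ of degree at most $k$ one variable at a time. The error made at each step is later multiplied by a monomial, whose modulus is at most $(2k)^ke^{|y|_\infty/2}$. Therefore $\|fp-(\cT f)^{[N]}(D)p\|_{L_1}\le e^{-N}$. For a general polynomial of degree at most $k$, the bound becomes $d^{k/2}e^{-N}[f]_1\le e^{-N/2}[f]_1$.

Let $\cT_0f$ be $\cT f$ with the argument corresponding to $V$ set to zero. Integrating out $V$ removes every term that contains a derivative in that variable. Apply (\ref{herm}) to the $N(0,\ell^{-1}I)$ summand of $U$ to bound the other terms. This gives
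\begin{equation}\label{key}
\EE\big|\EE\{f(Y)\mid U\}\big|\le e^{-N/2}[f]_1+\sum_{s\le N}\ell^{s/2}\sqrt{s!}\,\|(\cT_0f)_s\| .
\end{equation}

{\it Step 4: solution of the normal equations.}
Let $\Psi_0$ be the cumulant generating function of $U$. Define the symmetric Appell tensors $\mathcal A_t$ by $e^{v^Tx-\Psi_0(v)}=\sum_t\langle\mathcal A_t(x),v^{\otimes t}\rangle$. Since $\mathrm{Cov}(U)=I$, the operator $\cT_0$ maps this generating function to
\[
e^{\Psi_0(u+v)-\Psi_0(u)-\Psi_0(v)}=e^{u^Tv}e^{\Delta(u,v)},\qquad
\Delta(u,v)=\sum_{\substack{s,t\ge1\\ s+t\ge3}}\frac{\langle\kappa_{s+t}(U),u^{\otimes s}\otimes v^{\otimes t}\rangle}{s!\,t!}.
\]
View the coefficient of bidegree $(s,t)$ of a series in $(u,v)$ as an operator between symmetric tensors. The sum of the operator norms, with weights $\rho^{s+t}$, is a submultiplicative norm. Every term of $\Delta$ involves both $u$ and $v$, so (\ref{flat}) applies, and the norm of $\Delta$ is at most $3\ell\sum_{r\ge3}(2\rho)^r\delta^{r-2}\le\ell^{-10}$. The coefficients $\Omega_{s,t}$ of $e^\Delta-1$ thus satisfy $\sum\rho^{s+t}\|\Omega_{s,t}\|_{\rm op}\le1/10$.

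Consider $F=\sum_{t\le k}\sqrt{t!}\,\langle c_t,\mathcal A_t\rangle$ with symmetric tensors $c_t$, and set $c_t=0$ for $t>k$. Expanding $e^{u^Tv}$, we get
\[
\sqrt{s!}\,(\cT_0F)_s=c_s+\sum_tE_{s,t}c_t,
\]
where, for $s,t\le N$,
\[
\|E_{s,t}\|_{\rm op}\le\sum_{j}\frac{\sqrt{s!\,t!}}{j!}\|\Omega_{s-j,t-j}\|_{\rm op}
\le\sum_jN^{(s+t-2j)/2}\|\Omega_{s-j,t-j}\|_{\rm op}\le\frac{(2\ell)^{-|s-t|}}{10}.
\]
The last inequality uses $s+t-2j\ge|s-t|$ and $\sqrt N/\rho\le1/(2\ell)$. Give sequences the norm $\max_{s\le N}\ell^s\|c_s\|$. In this norm the block operator $E$ has norm at most $3/10$. By (\ref{growth}), the sequence $b_s=\sqrt{s!}\,(\cT_0V^a)_s$ has norm at most $\ell^{9a}$. A Neumann series therefore solves the equations $c_s+\sum_{t\le k}E_{s,t}c_t=b_s$, $s\le k$, with a solution of norm at most $2\ell^{9a}$.

Put $f=V^a-F(U)$ for this solution. Then $(\cT_0f)_s=0$ for $s\le k$. This says that $f$ is orthogonal to the polynomials of degree at most $k$ in $U$, so $F(U)=F_{i,a}(R_{<i})$. For $k<s\le N$ we have $\sqrt{s!}\,\|(\cT_0f)_s\|\le2\ell^{9a-s}$. Since $a<\ell^3$, the sum in (\ref{key}) is at most $e^{-k}$.

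It remains to bound $[f]_1$. By (\ref{flat}), $\|\kappa_r(U)\|\le3\sqrt d\,\ell\,r!\,\delta^{r-2}$, so $[\Psi_0]_{e^{-\ell}}\le1$ and $\|(e^{-\Psi_0})_s\|\le e^{1+\ell s}$. Hence $[\langle c_t,\mathcal A_t\rangle]_1\le e^{2+\ell t}\|c_t\|$ and $[f]_1\le e^{2k\ell}$. As $N=k\ell^2$, inequality (\ref{key}) proves (\ref{regr}).

\smallskip
{\it Step 5: the sampler.}
The dimension and the entries of the normal equations for $R$ are $\exp(O(\ell^6))$. By Lemma~\ref{lem:gram}, errors of size $\exp(-\ell^8)$ in the moments change the solution by at most $e^{-k}$ in $L_2$. So $\hat F_{i,a}$ satisfies (\ref{regr}) with the bound doubled.

The true conditional density $h_i(\cdot\mid R_{<i})$ of $R_i$ is a convolution with $N(0,1)$. It is therefore $1$-Lipschitz, and its Fourier transform is bounded by $e^{-t^2/2}$. Compare its inversion formula with (\ref{cond}), and bound the Taylor remainder of $e^{\ii tR_i}$ by (\ref{taylor}) with $2r=\ell^3$. We get
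\[
\EE\sup_y|\hat h_i-h_i|(y\mid R_{<i})\le\int_{|t|>\ell/4}e^{-t^2/2}dt+\ell\big(2^{1-\ell^3}+2e^{\ell/4-k/2}\big)\le e^{-\ell^2/40}.
\]
Also $\mathbb P(|R_i|>\ell^2)\le2e^{-\ell^3/2}$. The histogram in step 6 of Algorithm~\ref{alg:main}, evaluated at $R_{<i}$, thus has expected $L_1$ error at most $e^{-4\ell}$. Normalizing it, or replacing it when its mass is below $1/2$, multiplies the error by at most four. Couple $R$ and $\hat R$ coordinate by coordinate until they first differ. This gives $\TV(R,\hat R)\le4de^{-4\ell}\le e^{-\ell}$. \hfill$\Box$

\medskip
The proof of Proposition~\ref{prop:roots} uses the following interpolation lemma twice.

\begin{lemma}\label{lem:iso}
Let $L\ge2$ be an integer, let $0<t\le1$, and let $F$ be a multiset of at most $L$ complex vectors of norm at most $L$. Then $F$ can be partitioned into classes of diameter at most $t$ such that each class $E$ has a polynomial $Q$ of degree at most $L$ with
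\[
Q=0\ \text{ on }F\setminus E,\qquad |Q-1|\le t\ \text{ on }E,\qquad [Q]_1\le(2L/t)^{L^3}.
\]
\end{lemma}

\noindent{\bf Proof.}
Let $\gamma=t/(2L)$. For some $0\le i<L^2$, no distance between two points of $F$ lies in $(\gamma^{i+1},\gamma^i]$. Being within distance $\gamma^{i+1}$ is then an equivalence relation on $F$. For a class $E$ and a point $x_0\in E$, put
\[
Q(x)=\prod_{y\in F\setminus E}\Big(1+\frac{(x-x_0)^T\overline{(x_0-y)}}{|x_0-y|^2}\Big).
\]
The factor indexed by $y$ vanishes at $y$, is within $\gamma$ of $1$ on $E$, and has norm at most $(L+2)\gamma^{-i}\le\gamma^{-L^2}$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:roots}.}
The cost is clear from the sizes of the lists. Lemma~\ref{lem:zeros} and (\ref{std}) give $|w|\le\sqrt\ell$ for all roots, $\sum_w|w|^3\le d\ell^{3/2}\le e^q$, and
\begin{equation}\label{count}
\#\{w:|w|\ge t\}\le\frac{d\ell}{t^2},\qquad
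\#\{w:|u^Tw|\ge t\}\le\frac{\ell|u|^2}{t^2}\quad(u\in\RR^d).
\end{equation}

{\it Step 1: the random choices.}
For each drawn $g$, let $W_g=\{w\in W:|g^Tw|\ge1/2\}$. With probability at least $1-e^{-q}$ the following statements all hold.
\begin{enumerate}
\item[(i)] For every $g$, we have $|g|\le e^q$, $\#W_g\le q^6$ and $\max_w|g^Tw|\le q^3$.
\item[(ii)] For every $g$ and all $w,w'\in W_g$, we have $|w-w'|\le\exp(q^8)\,|g^T(w-w')|$.
\item[(iii)] Each root of norm at least $1/q$ satisfies $|g^Tw|\ge3$ for some $g$.
\item[(iv)] No root of norm at least $1/(4q)$ is within $2e^{-q^2}$ of the boundary of a cube.
\end{enumerate}
For (i), note that $\EE\sum_w|g^Tw|^{2q}\le(2q^{-3})^q\sum_w|w|^{2q}\le(2e/q^2)^q$. So the set $\{g:\max_w|g^Tw|\le1/4\}$ has probability at least $1/2$. By the Gaussian isoperimetric inequality, $g$ is within distance $q^2$ of this set, except with probability $\exp(-q^8/2)$. Then $\max_w|g^Tw|\le q^3$, and (\ref{count}) gives $\#W_g\le16\ell q^4$. All coordinates of $g$ are at most $q^2$ in modulus, except with probability $2d\exp(-q^8/2)$. These bounds allow a union over all draws.

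For (ii), the roots in any $W_g$ have norm at least $e^{-q}/2$, and there are at most $e^{4q}$ such roots. For a fixed pair and a fixed draw, the inequality fails with probability at most $2q^2\exp(-q^8)$. For (iii), each draw succeeds for a given root with probability at least $\exp(-5q^6)$. For (iv), the probability of failure for a given root is at most $8d\,e^{3q-q^2}$. Union bounds with (\ref{count}) complete the step.

We assume (i)--(iv) from now on. By (i), for $a>0$ and $r\ge3$,
\begin{equation}\label{tail}
\sum_{w:\,|g^Tw|<a}|g^Tw|^r\le e^{4q}a^{r-3}.
\end{equation}

{\it Step 2: a correct multiset is accepted.}
Fix $g$ and a root $w_0$ such that $z_0=g^Tw_0$ has modulus at least $3/4$. Apply Lemma~\ref{lem:iso} to the numbers $g^Tw$, $w\in W_g$, with $L=q^7$ and $t=\exp(-q^{28})$. Let $E$ be the class of $z_0$ and $Q$ its polynomial, so that $[Q]_1\le\exp(q^{50})$. Consider
\[
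y=\frac1{\#E}\sum_{w\in W}Q(g^Tw)\Big(\frac{g^Tw}{z_0}\Big)^{r_1}w .
\]
By (\ref{tail}), the roots outside $W_g$ contribute at most $8qe^{4q}(2/3)^{r_1}[Q]_1\le\exp(-q^{50})$. The roots of $W_g$ outside the class contribute nothing. Within the class, the weights differ from $1$ by at most $4r_1t$, and $|w-w_0|\le t\exp(q^8)$ by (ii). Thus $|y-w_0|\le\exp(-q^{28}/2)$.

The vector $y$ is a combination of the vectors $P_{r+1}[g^{\otimes r}]$, $r_1\le r\le r_1+q^7$, with coefficients at most $\exp(q^{51})$ in modulus. These vectors have norm at most $\exp(q^{52})$, and they are known within $\exp(2q^{52}-q^{53})$. Rounding the coefficients therefore gives a listed vector within $\exp(-q^{27})$ of $w_0$.

Let $F_g$ consist of one such vector for each root with $|g^Tw|\ge3/4$. On the ball of radius $q$, the maps $x\mapsto(g^Tx)^{r_0}x^{\otimes s}$ in (\ref{test}) have Lipschitz constant at most $\exp(2q^{26})$. By (\ref{tail}), the omitted roots contribute at most $3e^{4q}(3/4)^{r_0}q^{s}$. Hence $F_g$ is accepted.

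\smallskip
{\it Step 3: every accepted multiset is correct after trimming.}
Let $F$ be accepted for $g$. By (\ref{test}) and (\ref{tail}),
\[
\Big\|\sum_{w\in W_g}(g^Tw)^{r_0}w^{\otimes s}-\sum_{x\in F}(g^Tx)^{r_0}x^{\otimes s}\Big\|\le2,\qquad 0\le s\le q^7 .
\]
Apply Lemma~\ref{lem:iso} to the disjoint union of $W_g$ and $F$, with $L=q^7$ and $t=e^{-q^2}$. Take a class $E$ that contains a point $x_0\in F$ with $|g^Tx_0|\ge2$. Its polynomial has $[Q]_1\le\exp(q^{24})$. With $\chi(x)=Q(x)(g^Tx/g^Tx_0)^{r_0}$, the last display gives
\[
\Big|\sum_{E\cap W_g}\chi-\sum_{E\cap F}\chi\Big|\le2^{1-r_0}\exp(q^{24})<\tfrac12 .
\]
On $E$ we have $|\chi-1|\le e^{-q}$. So the integers $\#(E\cap W_g)$ and $\#(E\cap F)$ differ by less than one, and are equal. Consequently the trimmed multiset injects into $W$, with displacements at most $e^{-q^2}$.

\smallskip
{\it Step 4: merging.}
The root matched to a point of a trimmed multiset has norm at least $1/(4q)$. By (iv), it lies in the same cube as that point. The injections for different cubes thus have disjoint images, and together they define an injection $\hat W\to W$.

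Suppose a cube contains a root of norm at least $1/q$, and choose $g$ for it by (iii). The cube has diameter at most $e^{-2q}$, so all its points satisfy the two conditions for surviving the trimming. By Step 2 and (iv), the trimmed $F_g$ has a point in the cube for each root in the cube. The multiset selected for this cube has at least as many. Hence all these roots belong to the image. \hfill$\Box$

\medskip
For Proposition~\ref{prop:split} we need to realize small cumulants of arbitrary signs. We use a Hermite perturbation of the normal density, with one extra term to keep it nonnegative.

\begin{lemma}\label{lem:real}
Let $a_3,\dots,a_{2k}$ be real numbers with $|a_r|\le(r-1)!\,k^{-r}$. There is a $2$-sub-Gaussian variable with variance $1$ whose cumulants of orders $3,\dots,2k$ are these numbers.
\end{lemma}

\noindent{\bf Proof.}
Write $\exp(\sum a_rz^r/r!)=1+\sum_{r\ge3}c_rz^r$. This series is majorized by $(1-z/k)^{-1}$, so $|c_r|\le k^{-r}$. Let $L=2k+2$ and
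\[
h(x)=1+\sum_{r=3}^{2k}c_rH_r(x)+(8/k)^LH_L(x).
\]
With $y=(|x|+\sqrt L)/k$ we have $k^{-r}|H_r(x)|\le y^r$ for $r\le L$. If $|x|\le4\sqrt L$, then $y\le1/100$ and $h(x)>0$. Suppose $|x|>4\sqrt L$. The zeros of $H_L$ lie in $[-2\sqrt L,2\sqrt L]$, so the last term of $h$ is at least $(4|x|/k)^L\ge(2y)^L$. The middle sum is at most $\sum_{r=3}^{2k}2^{-r}(2y)^r\le\max\{1,(2y)^L\}$ in modulus. Thus $h\ge0$ everywhere.

The product of $h$ and the standard normal density is a probability density with Laplace transform
\[
e^{t^2/2}\Big\{1+\sum_{r=3}^{2k}c_rt^r+(8t/k)^L\Big\}.
\]
It has the required cumulants. The expression in braces is at most $(1+64t^2/k^2)^L\le e^{t^2/2}$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:split}.}
We analyze steps 2 and 3 of Algorithm~\ref{alg:main}. Each root is regarded as labeled by its factor. We call a root matched if it is in the image of the injection.

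\smallskip
{\it Step 1: the groups.}
A point matched to a root of factor $j$ has direction within $10qe^{-q}\le e^{-q/2}$ of $\pm\theta_j$. So all the points matched to one factor lie in the same connected component. Let $J_c$ be the set of factors matched to the group $c$, and let $J_0$ be the set of all other factors. These sets are disjoint. Every root of a factor in $J_0$ has norm less than $\delta$.

Put $\eta=e^{-q/4}$. By (\ref{count}), $\#\hat W\le16d\ell q^2$. Hence, after changing the signs of some pairs $(\theta_j,\xi_j)$, we have $|\theta_j-\hat\theta_c|\le\eta$ for $j\in J_c$. Define
\[
\xi_c=\sum_{j\in J_c}\xi_j,\qquad v_c=\sum_{j\in J_c}v_j,\qquad
X^\circ=G+\sum_{j\in J_0}\theta_j\xi_j+\sum_c\hat\theta_c\xi_c .
\]
Conditioning on the factors gives $\TV(X,X^\circ)\le\EE|X-X^\circ|\le\eta\sqrt{d\ell}$. By Lemma~\ref{lem:zeros},
\begin{equation}\label{cum}
\|\kappa_r(X)-\kappa_r(X^\circ)\|\le r!\,d\,\ell^{r/2}\eta\le e^{-q/5},\qquad 2\le r\le2k .
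\end{equation}
Moreover,
\begin{equation}\label{budget0}
\Gamma+\sum_{j\in J_0}v_j\theta_j\theta_j^T+\sum_cv_c\hat\theta_c\hat\theta_c^T\preceq\frac\ell5\,I .
\end{equation}
Each group is matched to a root of norm at least $\delta/3$, so $v_c\ge\delta^2/27$ by Lemma~\ref{lem:zeros}. It follows that $\Theta=\sum_c\hat\theta_c\hat\theta_c^T$ satisfies
\begin{equation}\label{budget}
\Theta\preceq6\ell\delta^{-2}I,\qquad 4\beta\,\Theta\preceq I .
\end{equation}
Taking the trace shows that there are at most $e^{2\ell}$ groups.

\smallskip
{\it Step 2: the fitted factors.}
The multiset $\Lambda(\xi_c)$ is the union of the $\Lambda(\xi_j)$, $j\in J_c$. Its matched elements are approximated within $\ell\eta$ by the numbers $\hat\theta_c^T\hat w$, $\hat w\in c$. Its other elements have modulus less than $1/q$. By Lemma~\ref{lem:zeros} and (\ref{par}), for $3\le r\le2k$,
\[
\frac{|\hat\kappa_{c,r}-\kappa_r(\xi_c)|}{(r-1)!}\le9v_cq^{2-r}+\#\hat W\,r\ell^{r}\eta\le2\ell q^{2-r}\le(\sqrt\beta/k)^r .
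\]
Lemma~\ref{lem:real} and scaling give $2\beta$-sub-Gaussian variables $\zeta_c^+$ and $\zeta_c^-$ with variance $\beta$ and
\[
\kappa_r(\zeta_c^\pm)=\pm\{\kappa_r(\xi_c)-\hat\kappa_{c,r}\},\qquad 3\le r\le2k .
\]
All variables introduced here and below are taken independent.

Let $s$ be the first multiple of $\beta$ that is at least $\Var\,\xi_c+2\beta$. The formal cumulants $0,s,\hat\kappa_{c,3},\dots,\hat\kappa_{c,2k}$ are those of $\xi_c+\zeta_c^-$ plus a Gaussian variable of variance at least $\beta$. By Lemma~\ref{lem:gram}, the search in step 3 of Algorithm~\ref{alg:main} stops no later than $s$. Hence $s_c\le\Var\,\xi_c+3\beta$, and we may take $\gamma_c\sim N(0,\Var\,\xi_c+3\beta-s_c)$. The two variables
\[
U_c=\xi_c+N(0,4\beta),\qquad U_c'=\hat\xi_c+\zeta_c^++\gamma_c
\]
have exactly the same moments up to order $2k$.

\smallskip
{\it Step 3: the remainder.}
Let $G'\sim N(0,\Gamma-4\beta\Theta)$. Its covariance is at least $I$ by (\ref{budget}). Put
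\[
R=G'+\sum_{j\in J_0}\theta_j\xi_j+\sum_c\hat\theta_c(\zeta_c^++\gamma_c).
\]
The roots of $\zeta_c^+$ have modulus at most $\sqrt{6\beta}\le\delta$. Together with (\ref{budget0}) and (\ref{budget}), this shows that $R$ is light.

In law, $X^\circ=G'+\sum_{J_0}\theta_j\xi_j+\sum_c\hat\theta_cU_c$, and $\hat Y+R$ is the same sum with $U_c'$ in place of $U_c$. So their cumulants agree up to order $2k$, and (\ref{cum}) proves the second assertion.

For the first assertion, note that $U_c$ is $\ell$-sub-Gaussian and that $U_c'$ has the same moment of order $2k$. By (\ref{taylor}), their characteristic functions differ by at most $4(2/\ell^2)^k$ on $[-\ell,\ell]$. After convolution with $N(0,1)$, their densities therefore differ by at most $e^{-\ell^2/3}$ everywhere. Integrating over $|y|\le e^{4\ell}$, and using Chebyshev's inequality outside, bounds the total variation distance by $e^{-4\ell}$. The vector $G'$ contains an independent $N(0,1)$ summand along any given direction. We can thus replace the $U_c$ by the $U_c'$ one at a time, and obtain
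\[
\TV(X,\hat Y+R)\le\eta\sqrt{d\ell}+e^{2\ell}e^{-4\ell}\le e^{-\ell}.
\]
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th:main}.}
The covariance $\Sigma$ of (\ref{model}) satisfies $\Gamma\preceq\Sigma\preceq\Gamma+AA^T\preceq2K^2\Gamma$. Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance of $\lceil e^{2\ell}\rceil$ observations. By Chebyshev's inequality, with probability at least $1-e^{-\ell}$, we have $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ and the vector $3K\hat\Sigma^{-1/2}(X-\bar X)$ has mean of norm at most one. For this vector the noise covariance is at least $2I$, and $\Gamma+AA^T$ becomes at most $36K^4I$. So (\ref{form}) and (\ref{std}) hold up to a translation.

Now use $\lceil\exp(q^{60})\rceil$ new observations. Up to order $q^{52}$, the number of moments, the variances of the monomials, and the local Lipschitz constant of the map from moments to cumulants are all at most $\exp(q^{54})$. By Chebyshev's inequality again, with probability at least $1-e^{-\ell}$, the mean and all these cumulant tensors are estimated within $\exp(-q^{53})$. Cumulants of order at least two are unaffected by translation. We may thus work with the centered vector and add the estimated mean at the end, at a cost of at most $e^{-\ell}$ in total variation.

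Propositions~\ref{prop:roots} and~\ref{prop:split} now apply. Step 4 of Algorithm~\ref{alg:main} obtains the cumulants of $R$ up to order $2k$ within $2e^{-q/5}$. Conversion to moments multiplies this error by at most $\exp(O(k\ell))$, which leaves it below $\exp(-\ell^8)$. Proposition~\ref{prop:light} then gives $\TV(\hat Y+R,\hat Y+\hat R)\le e^{-\ell}$. The total error and the total failure probability are each at most $3e^{-\ell}\le\eps$. The sample size and all costs are $\exp(\ell^{O(1)})$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th:sq}.}
We use the hidden-direction construction of Diakonikolas, Kane and Stewart (2017), with several directions as in Diakonikolas et al.\ (2021), and the correlation argument of Feldman et al.\ (2017).

Assume $K\le d^{1/200}$, and put $h=\lceil K\log d/1000\rceil$ and $m_0=\lceil d^{1/10}\rceil$. Let $S$ have the $h$-point Gauss--Hermite law. It is symmetric and has the moments of $N(0,1)$ up to order $2h-1$. By the remainder formula for Gaussian quadrature, its even moments never exceed the Gaussian ones. Hence $S$ is $1$-sub-Gaussian and $\EE e^{S^2/4}\le\sqrt2$. For a $d\times m_0$ matrix $U$ with orthonormal columns, let $\mathsf P_U$ be the model with $m_0$ copies of $S$ along these columns and standard normal factors on the orthogonal complement. Let $\mathsf P_0$ be the model in which all factors are standard normal.

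We first show that these laws are far from $\mathsf P_0$. Put $\omega=\sqrt{K/h}\le1$. The matrix $(\EE e^{\ii(a-a')\omega S})_{0\le a,a'\le h}$ is singular, since $S$ has $h$ atoms. The same matrix for $Z\sim N(0,1)$ has smallest eigenvalue at least $e^{-5/\omega^2}$, as one sees by bounding the density of $\omega Z$ from below on $[-\pi,\pi]$. So the two characteristic functions differ by at least $e^{-5h/K}/(h+1)$ at some point of $[0,h\omega]$. After adding $N(0,K^{-2})$ noise, the total variation distance is at least $e^{-6h/K}/(4h)\ge d^{-1/50}$. Hoeffding's inequality for the $m_0$ independent coordinates gives $\TV(\mathsf P_U,\mathsf P_0)=1-o(1)$.

Let $L_U=d\mathsf P_U/d\mathsf P_0-1$ and $\varrho^2=K^2/(1+K^2)$. The normalized Hermite coefficients of the likelihood ratio of one coordinate are $\alpha_r=\varrho^r\EE H_r(S)/\sqrt{r!}$. They vanish for $1\le r<2h$. Cram\'er's inequality $|H_r(x)|\le1.09\sqrt{r!}\,e^{x^2/4}$ gives $\alpha_r^2\le3\varrho^{2r}$. In $\EE_0L_UL_V$, the Hermite coefficient tensors of degree $r$ are paired through $(U^TV)^{\otimes r}$. Therefore
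\[
|\EE_0L_UL_V|\le\Big(1+\sum_{r\ge2h}\alpha_r^2\,\|U^TV\|_{\rm op}^r\Big)^{m_0}-1 .
\]
For independent uniform $U$ and $V$, an entry of $U^TV$ exceeds $d^{-0.35}$ in modulus with probability at most $2\exp(-d^{0.3}/2)$. So there is a family of $\lceil\exp(d^{1/5})\rceil$ matrices with $\|U^TV\|_{\rm op}\le d^{-1/5}$ for distinct members. In this family
\[
\EE_0L_U^2\le(7K^2)^{m_0}\le\exp(d^{0.11}),\qquad
|\EE_0L_UL_V|\le\gamma:=d^{-h/5}\quad(U\ne V).
\]

Suppose $\tau^2\ge2\gamma$. If a query $f$ has $\EE_0fL_U>\tau$ for $j$ members of the family, then the Cauchy--Schwarz inequality gives $j^2\tau^2\le j\exp(d^{0.11})+j^2\gamma$. The same holds for $-f$. Hence $\EE_0f$ is a valid answer for all but $\exp(2d^{0.11})$ members. Let the oracle give this answer whenever it is valid. With at most $\exp(d^{0.1})$ queries and a uniformly chosen member, the output coincides with the output under $\mathsf P_0$ with probability $1-o(1)$. It cannot be within $1/3$ of both laws, so the two success probabilities cannot both be at least $2/3$. The theorem follows with $c=10^{-5}$. \hfill$\Box$

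\medskip
\noindent{\bf Proof of Theorem \ref{th:lpn}.}
We first make the parity equations sparse by adding random auxiliary bits, in the manner of Applebaum, Ishai and Kushilevitz (2009). We then lift the bits to integers by discrete Gaussian smoothing (Micciancio and Regev 2007).

Take independent uniform bits $t_{0j},t_{ij},s_{ij}$ for $1\le i\le4p$ and $1\le j\le p$, and set $s_{i0}=0$. Take further independent bits $e_i$, which are Bernoulli$(1/10)$ in class 1 and uniform in class 2. Collect all the bits in a vector $x$, of length $m'\le2d$. Let $H$ be the zero-one matrix of the $d$ linear forms
\[
t_{ij}+t_{i-1,j},\qquad s_{ij}+s_{i,j-1}+B_{ij}t_{ij},\qquad s_{ip}+e_i .
\]
Each row and each column of $H$ has at most three ones, so $\|H\|_{\rm op}\le3$. Let $z$ be the vector of the first $8p^2$ forms modulo $2$. For fixed $t_0=(t_{0j})$, it is a bijective function of the auxiliary bits $t_{ij},s_{ij}$. Hence $z$ is uniform and independent of $(t_0,e)$, and
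\begin{equation}\label{synd}
Hx=(z,\;Bt_0+e+L_Bz)\pmod 2
\end{equation}
for a linear map $L_B$ that is computable from $B$ in polynomial time.

Put $\omega^2=10\log d$. Given $x_j$, draw $S_j$ from $x_j+2\ZZ$ with weights proportional to $e^{-s^2/(2\omega^2)}$. Draw $S_1',\dots,S_d'$ from $2\ZZ$ with the same weights. Let $f_1$ and $f_2$ be the densities, in the two classes, of
\[
X=HS+S'+\omega^{-1}Z,\qquad Z\sim N(0,I).
\]
The factors are independent. By Poisson summation, the Laplace transform of the law on $a+2\ZZ$, $a\in\{0,1\}$, is $e^{\omega^2t^2/2}\vartheta(\omega^2t-a)/\vartheta(a)$, where $\vartheta(y)=\sum_{j\in\ZZ}e^{-\pi^2\omega^2j^2/2}\cos(\pi jy)$. We have $\vartheta'(a)=0$, $\vartheta=1+o(1)$ and $\vartheta''=O(e^{-\omega^2})$, so this transform is at most $e^{\omega^2t^2}$. Thus (\ref{ass}) holds, after rescaling the factors, with $K=\sqrt{20}\,\omega^2$.

Rounding $X$ recovers $Hx$ modulo $2$, and hence $Bt_0+e$, except with probability $2de^{-\omega^2/8}=o(1)$. In class 1 this vector is within Hamming distance $p/2$ of the image of $B$ with probability $1-o(1)$. At most $2^p2^{2.2p}$ of the $2^{4p}$ vectors have that property, and in class 2 the vector is uniform. The Bayes risk therefore tends to zero.

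Given $x$, the vector $HS+S'$ lies in $Hx+2\ZZ^d$. Its mass at a point $y$ of this coset is proportional to
\[
\sum_{s\in x+2\ZZ^{m'}}\exp\Big\{-\frac{|s|^2+|y-Hs|^2}{2\omega^2}\Big\}.
\]
Complete the square and apply Poisson summation, using $I+H^TH\preceq10I$. The sum equals a constant times $\exp\{-y^T(I+HH^T)^{-1}y/(2\omega^2)\}$, with relative error at most
\[
\sum_{j\in\ZZ^{m'}\setminus\{0\}}e^{-\pi^2\omega^2|j|^2/20}=o(1).
\]
So, up to $o(1)$ in total variation, the conditional law of $X$ depends on $x$ only through $Hx$ modulo $2$.

Given an LPN instance $(B,y)$, draw $z$ uniformly and solve $Hx=(z,y+L_Bz)$ modulo $2$ by Gaussian elimination. Generate $X$ from any solution $x$. By (\ref{synd}), its law is within $o(1)$ of $f_1$ if $y=Bt+e$, and within $o(1)$ of $f_2$ if $y$ is uniform. Training samples can be simulated from $B$ alone. A classifier as in (a) would thus distinguish the two cases with advantage $0.2-o(1)$, contrary to Assumption LPN. Estimates as in (b) would give, by (\ref{plug}), a classifier with error at most $1/3+o(1)$, which (a) excludes. \hfill$\Box$

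\section*{References}

{\footnotesize
\begin{description}
\item Amato, U., Antoniadis, A., Samarov, A., and Tsybakov, A.~B.\ (2010), ``Noisy independent factor analysis model for density estimation and classification,'' {\it Electronic Journal of Statistics}, 4, 707--736; arXiv:0906.2885.
\item Anandkumar, A., Ge, R., and Janzamin, M.\ (2014), ``Sample complexity analysis for learning overcomplete latent variable models through tensor methods,'' arXiv:1408.0553.
\item Anderson, J., Belkin, M., Goyal, N., Rademacher, L., and Voss, J.\ (2014), ``The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures,'' {\it COLT}.
\item Applebaum, B., Ishai, Y., and Kushilevitz, E.\ (2009), ``Cryptography with constant input locality,'' {\it Journal of Cryptology}, 22, 429--469.
\item Arora, S., Ge, R., Moitra, A., and Sachdeva, S.\ (2012), ``Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders,'' arXiv:1206.5349.
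\item Attias, H.\ (1999), ``Independent factor analysis,'' {\it Neural Computation}, 11, 803--851.
\item Auddy, A., and Yuan, M.\ (2023), ``Large dimensional independent component analysis: statistical optimality and computational tractability,'' arXiv:2303.18156.
\item Barak, B., Kelner, J.~A., and Steurer, D.\ (2015), ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' {\it STOC}.
\item Barvinok, A.\ (2016), {\it Combinatorics and Complexity of Partition Functions}, Springer.
\item Blum, A., Furst, M., Kearns, M., and Lipton, R.\ (1993), ``Cryptographic primitives based on hard learning problems,'' {\it CRYPTO}.
\item De, A., Long, P.~M., and Servedio, R.~A.\ (2018), ``Learning sums of independent random variables with sparse collective support,'' arXiv:1807.07013.
\item Diakonikolas, I., and Kane, D.~M.\ (2020), ``Small covers for near-zero sets of polynomials and learning latent variable models,'' {\it FOCS}.
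\item Diakonikolas, I., and Kane, D.~M.\ (2025), ``Implicit high-order moment tensor estimation and learning latent variable models,'' {\it FOCS}; arXiv:2411.15669.
\item Diakonikolas, I., Kane, D.~M., Pittas, T., and Zarifis, N.\ (2021), ``The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model,'' {\it COLT}.
\item Diakonikolas, I., Kane, D.~M., and Stewart, A.\ (2017), ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' {\it FOCS}.
\item Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y.\ (2017), ``Statistical algorithms and a lower bound for detecting planted cliques,'' {\it Journal of the ACM}, 64(2).
\item Gatmiry, K., Kelner, J., and Lee, H.\ (2024), ``Learning mixtures of Gaussians using diffusion models,'' arXiv:2404.18869.
\item Golub, G.~H., and Welsch, J.~H.\ (1969), ``Calculation of Gauss quadrature rules,'' {\it Mathematics of Computation}, 23, 221--230.
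\item Goyal, N., Vempala, S., and Xiao, Y.\ (2014), ``Fourier PCA and robust tensor decomposition,'' {\it STOC}.
\item Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L.\ (1994), ``On the learnability of discrete distributions,'' {\it STOC}.
\item Kubal, S., Campbell, C., and Robeva, E.\ (2024), ``Log-concave density estimation with independent components,'' arXiv:2401.01500.
\item ``Learning a distribution can be exponentially easier than learning its score'' (2026), preprint, arXiv:2612.27425.
\item Lindsay, B.~G.\ (1989), ``Moment matrices: applications in mixtures,'' {\it The Annals of Statistics}, 17, 722--740.
\item Linnik, Yu.~V., and Ostrovskii, I.~V.\ (1977), {\it Decomposition of Random Variables and Vectors}, American Mathematical Society.
\item Ma, T., Shi, J., and Steurer, D.\ (2016), ``Polynomial-time tensor decompositions with sum-of-squares,'' {\it FOCS}.
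\item Micciancio, D., and Regev, O.\ (2007), ``Worst-case to average-case reductions based on Gaussian measures,'' {\it SIAM Journal on Computing}, 37, 267--302.
\item Samarov, A., and Tsybakov, A.~B.\ (2004), ``Nonparametric independent component analysis,'' {\it Bernoulli}, 10, 565--582.
\item Song, M.~J.\ (2024), ``Cryptographic hardness of score estimation,'' arXiv:2404.03272.
\item Wu, Y., and Yang, P.\ (2020), ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' {\it The Annals of Statistics}, 48, 1981--2007.
\end{description}}

\end{document}
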